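# A NECESSARY AND SUFFICIENT CONDITION FOR UNIFORM MODERATE DEVIATION BOUNDS OF ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent and identically distributed samples from an arbitrary family of laws, with a parameter in a separable Banach space. We prove that a uniform moderate deviation upper bound is attainable by one estimator at all speeds if and only if it is attainable in the iterated limit in which the sample size tends to infinity first. We assume that the norming has positive increase, that the level sets of the rate functions are uniformly bounded, star-shaped, and either convex or uniformly totally bounded, and that the scale can be estimated up to a constant factor. Asymptotic normality is not required, and nothing is lost in the exponent.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations in a measurable space $\mathcal X$, whose common law $F$ belongs to a family $\mathscr F$, and let $T_n=T_n(X_1,\dots,X_n)$ estimate a parameter $\theta(F)$. The model case is the $p$-th quantile $\xi_p$, estimated by the sample quantile $\hat\xi_{pn}$. If the density $f$ is positive and continuous at $\xi_p$, then

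$$Z_{n,F}=\frac{\sqrt n\,(\hat\xi_{pn}-\xi_p)}{s(F)},\qquad s(F)=\frac{\sqrt{p(1-p)}}{f(\xi_p)},$$

is asymptotically standard normal. Zielinski [18] gave a necessary and sufficient condition for $\hat\xi_{pn}$ to be strongly consistent uniformly in $F$. Working with a uniform bound on $|F''|/f(\xi_p)^2$ near $\xi_p$, Xu and Miao [17] studied the uniform moderate deviation

$$\lim_{n\to\infty}\frac1{b_n^2}\log\sup_{F\in\mathscr F}P_F(|Z_{n,F}|\ge rb_n)=-\frac{r^2}2,\qquad b_n\to\infty,\quad \frac{b_n}{\sqrt n}\to0. \tag{1.1}$$

Fan [8] obtained sharper expansions for a fixed $F$.

The constant in (1.1) is the one found by fixing $b$, letting $n\to\infty$, and only then letting $b\to\infty$. For a general estimator this iterated limit gives the wrong answer, as the sample mean of heavy-tailed observations shows. Moderate deviations have therefore been proved for particular classes of estimators under extra assumptions. Gao and Zhao [9] developed a delta method for Hadamard differentiable functionals. Ermakov [6, 7] proved lower bounds of Bahadur type [1] and showed that maximum likelihood attains them under regularity conditions. We ask whether a failure of the iterated limit can be forced by the model, or whether another estimator can always repair it.

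The known general repairs aggregate estimates computed on subsamples, following Nemirovsky and Yudin [15]. Minsker and Strawn [14] aggregated asymptotically normal estimators over disjoint blocks, in a range of deviations governed by the number of blocks and the error of the normal approximation. For a real mean, Devroye et al. [5] constructed estimators that work at many confidence levels at once, and Minsker [13] recovered the Gaussian constant with overlapping blocks under $2+\varepsilon$ moments. These results concern Gaussian tails. For a general procedure with small error probability, a majority vote over disjoint blocks keeps only about half of the exponent. In the large deviation range, a related result is the Stein lemma with strong converse of Degenne and Serré [4], for a composite null hypothesis and a fixed alternative.

In Section 2 we prove an inequality showing that the loss disappears when subsamples of many different sizes are used together. In Section 3 we deduce the main result. Under conditions (A1)–(A3) on the norming, the level sets and the scale, a uniform upper bound is attainable at all speeds exactly when it is attainable in the iterated limit. More generally, a bound at the constant multiples of one speed propagates to all faster speeds. The rate function need not be quadratic or convex, and the new estimator equals the old one with probability tending to one.

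Three consequences follow. The tail rate function of a nondegenerate uniform limit law, if it has compact level sets and the homogeneity matching the norming, is attained as an upper bound throughout the moderate zone. A uniformly asymptotically normal efficient estimator in $\mathbb R^d$, with covariance bounded above and below, has a modification satisfying the full moderate deviation principle. Under (A1)–(A3), attainable bounds also pass through asymptotic equivalence in the sense of Le Cam, although that notion controls no exponentially small probability.

The general theorem concerns upper bounds. We prove matching lower bounds for efficient estimators and, in Section 4, for a cube-root problem. Section 4 also shows that uniformity in $F$ cannot be dropped.

## 2. Uniform deviation inequality for subsample frequencies

For a measurable set $B\subset\mathcal X^m$ and $N\ge m$, let $U_N(B)$ be the proportion of $m$-tuples $(i_1,\dots,i_m)$ of distinct indices in $\{1,\dots,N\}$ for which $(X_{i_1},\dots,X_{i_m})\in B$.

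**Theorem 2.1.** *Let $F$ be any law, let $c>0$ and $0<\varepsilon<1$, and let $D$ be a set of integers of the form $2^l$ contained in $[1/c,n]$. For each $m\in D$, let $B_m\subset\mathcal X^m$ satisfy $F^m(B_m)\le e^{-cm}$. Then*

$$P_F\Big(\sup_{N\ge n}\sum_{m\in D}U_N(B_m)>\frac{300}{\varepsilon^2}\Big)\le e^{-(1-\varepsilon)cn}. \tag{2.1}$$

*Remark 2.1.* The threshold does not depend on $|D|$. When many sizes are used, the average frequency of errors is therefore small, with almost the full exponent $cn$. The example $B_m=S^m$ with $F(S)=e^{-c}$ shows that this exponent cannot be increased.

*Remark 2.2.* A guarantee at a single sample size cannot be amplified without loss by any method. Suppose one observation reports a bit $\theta$ wrongly with probability $e^{-c}<1/2$. The best rule based on $n$ observations has error exponent $-\log\big(2\sqrt{e^{-c}(1-e^{-c})}\big)$, which is less than $c/2$.

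We need a family of convex functions. For $A\ge1$, define $\Phi_A$ on $[0,\infty)$ by continuity and

$$\Phi_A(1)=\Phi_A'(1)=0,\qquad \Phi_A''(y)=\frac{2(1+\log^+y)}{y}\,1_{\{y\le e^A\}}.$$

**Lemma 2.1.** *For $y\ge0$ and $D$ as in Theorem 2.1,*

$$y\,(\min\{\log y,A\})^2\le\Phi_A(y),\qquad \sum_{m\in D}\frac{\Phi_{cm}(y)}{cm}\le8(y\log y-y+1).$$

*Proof.* The function $y\log^2y$ and its derivative vanish at $1$, and its second derivative is $2(1+\log y)/y$. It is therefore at most $\Phi_A$ on $[0,1]$ and equal to $\Phi_A$ on $[1,e^A]$. Beyond $e^A$, the function $\Phi_A$ is linear with slope $A^2+2A\ge A^2$. This proves the first inequality. Summing a geometric series gives

$$\sum_{m\in D}\frac{\Phi_{cm}''(y)}{cm}\le\frac{2(1+\log^+y)}y\cdot\frac2{\max\{1,\log y\}}\le\frac8y .$$

Integrating twice from $1$ proves the second. □

The proof of the theorem conditions on the unlikely event and uses relative entropy, as in Csiszár [3]. It then truncates as in Kolmogorov's strong law. Exchangeability lets us charge the truncation errors at all sizes to one entropy.

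*Proof of Theorem 2.1.* We may assume $D\ne\emptyset$, so that $cn\ge1$. Let $\Lambda$ be the event in (2.1) and $q=(1-\varepsilon)cn$. Suppose that $P_F(\Lambda)>e^{-q}$, and put $Q=P_F(\cdot\mid\Lambda)$. Write $Q(B_m)$ for $Q((X_1,\dots,X_m)\in B_m)$.

Let $\mathcal S_N$ be the $\sigma$-field of events invariant under permutations of the first $N$ observations. Then $U_N(B_m)=P_F((X_1,\dots,X_m)\in B_m\mid\mathcal S_N)$ is a reverse martingale, and $\Lambda\in\mathcal S_n$. Doob's maximal inequality gives

$$\sum_{m\in D}Q(B_m)=E_Q\sum_{m\in D}U_n(B_m)\ge\frac{300}{\varepsilon^2}. \tag{2.2}$$

We shall contradict (2.2).

Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$. Let $g_i(x_1,\dots,x_i)$ be the probability of $\Lambda$ when the first $i$ observations are fixed, so that $g_0=P_F(\Lambda)$. For $0\le i<n$ define, $Q$-almost surely,

$$\ell_i=\log\frac{g_i(X_1,\dots,X_i)}{g_0},\qquad p_i(x)=\frac{g_{i+1}(X_1,\dots,X_i,x)}{g_i(X_1,\dots,X_i)},\qquad d_i=\int p_i\log p_i\,dF .$$

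The density of $Q$ with respect to $P_F$ on $\mathcal F_i$ is $e^{\ell_i}$. Hence $E_Q\ell_i^-\le\sup_{0<y\le1}y\log(1/y)=1/e$.

Under $Q$, given $\mathcal F_i$, the vector $(X_{i+1},\dots,X_n)$ has density at most $1/g_i$ with respect to $F^{n-i}$. By symmetry, each of its coordinates has density $p_i$. Relative entropy with respect to a product measure is superadditive, so

$$(n-i)d_i\le-\log g_i\le q+\ell_i^-. \tag{2.3}$$

Put $n'=\lfloor n/4\rfloor$. Since $cn\geq 1$, (2.3) gives

$$E_Qd_{n'}\le\frac4{3n}\Big(cn+\frac1e\Big)\le2c. \tag{2.4}$$

Each $p_i$ is the conditional density of the same variable $X_n$ given $\mathcal F_i$. Thus $p_i(x)=E_Q(p_{n'}(x)\mid\mathcal F_i)$ for $i\le n'$ and $F$-almost every $x$. By Jensen's inequality,

$$E_Q\int\Phi_A(p_i)\,dF\le E_Q\int\Phi_A(p_{n'})\,dF,\qquad i\le n'. \tag{2.5}$$

Now fix $m\in D$ with $m\le\varepsilon n/4$, and let $A=cm$. Since $F^m(B_m)\le e^{-A}$,

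$$Q(B_m)\le e^{-\varepsilon A/4}+Q\big(\ell_m>(1-\varepsilon/4)A\big). \tag{2.6}$$

Write $\ell_m=\sum_{i=1}^m\zeta_i$ with $\zeta_i=\log p_{i-1}(X_i)$, and let $\zeta_i'=\min\{\zeta_i,A\}$. Then $E_Q(\zeta_i'\mid\mathcal F_{i-1})\le d_{i-1}$. Using (2.3) and $(1-\varepsilon)/(1-\varepsilon/4)\le1-3\varepsilon/4$, we get

$$\sum_{i=1}^mE_Q(\zeta_i'\mid\mathcal F_{i-1})\le\Big(1-\frac{3\varepsilon}4\Big)A+\frac4{3n}\sum_{i=0}^{m-1}\ell_i^- .$$

So the event on the right of (2.6) implies at least one of

$$\frac4{3n}\sum_{i<m}\ell_i^->\frac{\varepsilon A}4,\qquad \max_{i\le m}\zeta_i>A,\qquad \sum_{i\le m}\big(\zeta_i'-E_Q(\zeta_i'\mid\mathcal F_{i-1})\big)>\frac{\varepsilon A}4 .$$

The first has probability at most $1/A$ by Markov's inequality. By Chebyshev's inequality and the orthogonality of martingale differences, the other two have total probability at most $(1+16\varepsilon^{-2})A^{-2}\sum_{i\le m}E_Q(\zeta_i')^2$. Lemma 2.1 and (2.5) bound each term of this sum by $E_Q\int\Phi_A(p_{n'})\,dF$. Hence

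$$Q(B_m)\le\frac4{\varepsilon A}+\frac1A+\frac{17}{\varepsilon^2c}\,E_Q\int\frac{\Phi_A(p_{n'})}A\,dF .$$

We have $\sum_{m\in D}1/(cm)\le2$, and at most $3+\log_2(1/\varepsilon)\le3/\varepsilon$ elements of $D$ exceed $\varepsilon n/4$. The second inequality of Lemma 2.1 and (2.4) now give

$$\sum_{m\in D}Q(B_m)\le\frac3\varepsilon+\frac8\varepsilon+2+\frac{136}{\varepsilon^2c}E_Qd_{n'}\le\frac{285}{\varepsilon^2}.$$

This contradicts (2.2). □

## 3. $\mathscr F$-uniform moderate deviation for general estimators

Let $\mathscr F$ be any family of laws, $\mathbb B$ a separable Banach space, $\theta:\mathscr F\to\mathbb B$ a parameter and $s:\mathscr F\to(0,\infty)$ a scale. An estimator is a sequence $T=(T_n)$ of measurable maps $T_n:\mathcal X^n\to\mathbb B$. We fix a norming function $a$ and nonempty sets $K_F\subset\mathbb B$, and make the following assumptions.

**(A1)** The function $a:(0,\infty)\to(0,\infty)$ is nondecreasing and has positive increase, that is,
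$$\lim_{M\to\infty}\liminf_{u\to\infty}\frac{a(Mu)}{a(u)}=\infty .$$

**(A2)** The sets $K_F$ lie in one ball $\{\|x\|\le R\}$, and $\lambda K_F\subset K_F$ for $0\le\lambda\le1$. Either all of them are convex, or for every $\delta>0$ each is covered by $N(\delta)$ balls of radius $\delta$, where $N(\delta)<\infty$ does not depend on $F$.

**(A3)** There are statistics $S_m$ and constants $C,m_0$ such that $P_F(s(F)\le S_m\le Cs(F))\ge3/4$ for all $F\in\mathscr F$ and $m\ge m_0$.

Condition (A1) holds for every positive power of $u$, and (A3) is trivial when $s$ is bounded away from $0$ and $\infty$. Define

$$\Delta_F(t,u)=\operatorname{dist}\Big(\frac{a(u)\,(t-\theta(F))}{s(F)},K_F\Big),$$

$$\Psi_T(n,v,\delta)=\frac1v\log\sup_{F\in\mathscr F}P_F\big(\Delta_F(T_n,n/v)>\delta\big).$$

Here $v$ is the speed, and $K_F$ plays the role of the level set $\{I_F\le1\}$ of a rate function. For example, take $a(u)=\sqrt u$ and $K_F=[-\sqrt2,\sqrt2]$. The upper bound in (1.1) then says that $\limsup_n\Psi_T(n,v_n,\delta)\le-1$ for every $\delta>0$, whenever $v_n\to\infty$ and $v_n=o(n)$.

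**Theorem 3.1.** *Assume (A1)–(A3). Let $w_n\ge1$ be nondecreasing, with $n/w_n$ nondecreasing and unbounded. The following statements are equivalent.*

(1) *There is an estimator $T$ such that, for every $\delta>0$, with $k$ running through the integers,*

$$\limsup_{k\to\infty}\ \limsup_{n\to\infty}\ \Psi_T(n,kw_n,\delta)\le-1. \tag{3.1}$$

(2) *There is an estimator $T^*$ such that, for every $\delta>0$ and every sequence $v_n$ with $v_n/w_n\to\infty$ and $v_n/n\to0$,*

$$\limsup_{n\to\infty}\Psi_{T^*}(n,v_n,\delta)\le-1. \tag{3.2}$$

*Given $T$ as in (1), the estimator $T^*$ can be chosen so that also*

$$\lim_{n\to\infty}\sup_{F\in\mathscr F}P_F(T_n^*\ne T_n)=0, \tag{3.3}$$

*and, if $w_n\equiv1$, so that for all $r>1$ and $\delta>0$,*

$$\lim_{n\to\infty}\sup_{F\in\mathscr F}P_F\Big(\sup_{N\ge n}\Delta_F\Big(T_N^*,\frac N{r\log\log N}\Big)>\delta\Big)=0. \tag{3.4}$$

*Remark 3.1.* The main case is $w_n\equiv1$. Condition (3.1) is then unchanged if $o(1)$ is added to the probabilities, so it can be checked by weak convergence, with no rate. The conclusion (3.2) covers the whole moderate zone. Formula (3.4) is a uniform upper law of the iterated logarithm, which gives a rate for the type of consistency studied in [18].

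*Remark 3.2.* The estimator $T^*$ does not depend on $v_n$ or $\delta$. Its tuning does depend on how fast the limits in (3.1) are approached. We make no claim about the cost of computing it.

Below, convergence in law is called *uniform* if it holds along every sequence $F_n\in\mathscr F$.

**Corollary 3.1.** *Let $\alpha>0$, and suppose that $n^{1/\alpha}(T_n-\theta(F))/s(F)$ converges in law uniformly to a nonconstant random element $Z$. Let $I:\mathbb B\to[0,\infty]$ have compact level sets, with $I(0)=0$ and $I(\lambda x)=\lambda^\alpha I(x)$ for $\lambda>0$. Suppose that*

$$\limsup_{b\to\infty}b^{-\alpha}\log P(Z\in b\Gamma)\le-\inf_\Gamma I$$

*for every closed set $\Gamma$. Then there is an estimator $T^*$ satisfying (3.3) such that, for every closed $\Gamma$ and every $b_n\to\infty$ with $b_n=o(n^{1/\alpha})$,*

$$\limsup_{n\to\infty}\frac1{b_n^\alpha}\log\sup_{F\in\mathscr F}P_F\Big(\frac{n^{1/\alpha}(T_n^*-\theta(F))}{b_n\,s(F)}\in\Gamma\Big)\le-\inf_\Gamma I .$$

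No restriction is placed on the unknown scale here, and $Z$ may be one-sided, as limits of extreme order statistics are.

For the next statement let $\mathbb B=\mathbb R^d$. We say that $\Sigma_F$ is *efficient at $F$* if, for every $x\in\mathbb R^d$ and $\varepsilon>0$, there is a path $(F_t)_{t\ge0}$ in $\mathscr F$ starting at $F$, differentiable in quadratic mean at $0$ with score $g$, such that

$$\theta(F_t)=\theta(F)+ty+o(t),\qquad \|y-x\|<\varepsilon,\qquad \int g^2dF\le x^{\mathsf T}\Sigma_F^{-1}x+\varepsilon .$$

This holds when $\Sigma_F$ is the usual information bound for a linear tangent set.

**Corollary 3.2.** *Suppose that $\sqrt n\,\Sigma_F^{-1/2}(T_n-\theta(F))$ converges in law uniformly to the standard normal law, and that the eigenvalues of the matrices $\Sigma_F$ lie in a compact subinterval of $(0,\infty)$. Then there is an estimator $T^*$ satisfying (3.3) with the following property. For $b_n\to\infty$ with $b_n=o(\sqrt n)$, put $Z^*_{n,F}=\sqrt n\,\Sigma_F^{-1/2}(T_n^*-\theta(F))$. For every $r>0$,*

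$$\limsup_{n\to\infty}\frac1{b_n^2}\log\sup_{F\in\mathscr F}P_F\big(\|Z_{n,F}^*\|\ge rb_n\big)\le-\frac{r^2}2 . \tag{3.5}$$

*At each $F$ where $\Sigma_F$ is efficient, $Z^*_{n,F}/b_n$ satisfies the large deviation principle with speed $b_n^2$ and rate function $\|x\|^2/2$. If there is at least one such $F$, the limit in (3.5) exists and equals $-r^2/2$.*

**Corollary 3.3.** *Assume (A1)–(A3) and let $w_n\equiv1$. Let $\{Q_{n,F}:F\in\mathscr F\}$ be any sequence of experiments for which there are Markov kernels $\Pi_n$ with*

$$\sup_{F\in\mathscr F}\|F^n\Pi_n-Q_{n,F}\|_{TV}\to0 .$$

*If some estimator in these experiments satisfies statement (2) of Theorem 3.1, then so does a randomized estimator based on $X_1,\dots,X_n$.*

For instance, such kernels lead from density estimation to Gaussian white noise in the setting of Nussbaum [16].

We aggregate subsample estimates by a variant of the smallest-ball rule of [11, 15]. Let $\mu$ be a finitely supported probability measure on $\mathbb B$. Among the closed balls that are centred at an atom and have mass at least $\eta$, take one of smallest radius. We call the mean of $\mu$ conditioned on this ball an *$\eta$-shorth* of $\mu$. This operation commutes with translations and dilations.

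**Lemma 3.1.** *Assume (A2), and let $0<\delta\le1$ and $b>0$. The following holds for all sufficiently large $L$, uniformly in $F$ and $\mu$. If $\mu\{x:\operatorname{dist}(x,K_F)>\delta\}\le b/L$, then every $L^{-1/2}$-shorth $y$ of $\mu$ satisfies $\operatorname{dist}(y,K_F)\le9\delta$.*

*Proof.* Let $G=\{x:\operatorname{dist}(x,K_F)\le\delta\}$, and let $\rho$ be the radius of the selected ball. For $L>b^2$ this ball meets $G$, so all of its points are within $\delta+2\rho$ of $K_F$.

In the totally bounded case, $G$ is covered by $N(\delta)$ closed balls of radius $2\delta$. For large $L$, one of them has mass at least $(1-b/L)/N(\delta)\ge L^{-1/2}$. Recentring it at an atom shows that $\rho\le4\delta$. Since $y$ lies in the selected ball, the claim follows.

In the convex case, $\rho\le\operatorname{diam}G\le2(R+1)$ for large $L$. The conditioned measure gives mass at most $b/\sqrt L$ to the complement of $G$. Since $\operatorname{dist}(\cdot,K_F)$ is convex, we get $\operatorname{dist}(y,K_F)\le\delta+2\rho b/\sqrt L\le2\delta$ for large $L$. □

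*Proof of Theorem 3.1.* Suppose first that an estimator $T^*$ violates (3.1). Then there are $\delta,\varepsilon>0$, integers $k_i\to\infty$ and an increasing sequence $n_i$ such that $k_iw_{n_i}/n_i\to0$ and $\Psi_{T^*}(n_i,k_iw_{n_i},\delta)>-1+\varepsilon$. Take $v_{n_i}=k_iw_{n_i}$, and $v_n=\sqrt{nw_n}$ for all other $n$. Then $T^*$ violates (3.2). Thus (2) implies (1).

Now assume (1), and put $\varphi(m)=m/w_m$. This function is nondecreasing, with $\varphi(m)\le m$ and $\varphi(2m)\le2\varphi(m)$. Since $K_F$ is star-shaped, $\Delta_F(t,u)$ is nondecreasing in $u$.

*Step 1: a slowly widening range for $T$.* For each integer $h\ge2$ there is an integer $k_h\ge2$ such that

$$\limsup_{m\to\infty}\Psi_T(m,kw_m,1/h)<-\Big(1-\frac1h\Big)\frac{k+1}k\qquad\text{for all }k\ge k_h.$$

If $k\le\varphi(m)/u<k+1$, then $u\le m/(kw_m)$ and $m/u<(k+1)w_m$. For fixed $h$ and $k\geq k_h$ and all large $m$, monotonicity therefore gives

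$$\sup_{F\in\mathscr F}P_F\big(\Delta_F(T_m,u)>1/h\big)\le e^{-(1-1/h)m/u}. \tag{3.6}$$

Note that $m\ge u$ here. We can thus choose $u_i\uparrow\infty$ so that (3.6) holds whenever $h\le i$, $u\ge u_i$ and $k_h\le\varphi(m)/u\le i$. Let $V(u)=i$ on $[u_i,u_{i+1})$. Then, for each $h$ and all large $u$,

$$\text{(3.6) holds whenever}\quad k_h\le\varphi(m)/u\le V(u). \tag{3.7}$$

Choose nondecreasing positive integers $L_j\to\infty$ such that $4^{L_j}=o(\log j)$ and $8^{L_j}\le V(2^{j/2})$ for large $j$. Let $m_j$ be the least power of two with $\varphi(m_j)\ge2^{j+L_j}$, and let

$$D_j=\{m_j,2m_j,\dots,2^{L_j-1}m_j\}.$$

Then

$$2^{j+L_j}\le\varphi(m)\le2^{j+2L_j},\qquad m\in D_j. \tag{3.8}$$

Call $j\geq 1$ *available at $N$* if $\max D_j\le N$. The available indices form a finite initial segment, which grows with $N$.

*Step 2: one estimator for each size of deviation.* For $j$ available at $N$, choose $m$ uniformly from $D_j$, and then choose distinct indices $i_1,\dots,i_m\le N$ uniformly. Let $\mu_{N,j}$ be the law of $T_m(X_{i_1},\dots,X_{i_m})$ given the data. Let $Y_{N,j}$ be its $L_j^{-1/2}$-shorth. We break ties by a fixed ordering of the tuples, which makes $Y_{N,j}$ measurable.

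We claim that for all $\varepsilon,\delta>0$ and $M\ge1$, and all sufficiently large $j$,

$$\sup_{F\in\mathscr F}P_F\Big(\sup_{N\ge n}\Delta_F(Y_{N,j},u)>\delta\Big)\le e^{-(1-\varepsilon)n/u} \tag{3.9}$$

whenever $2^j/M\le u\le M2^j$ and $j$ is available at $n$.

Indeed, choose $h$ with $9/h\le\delta$ and $(1-1/h)^2\ge1-\varepsilon$. By (3.8), for $m\in D_j$ the ratio $\varphi(m)/u$ lies in $[2^{L_j}/M,\,M4^{L_j}]$. For large $j$ this interval is contained in $[k_h,V(u)]$. By (3.7), Theorem 2.1 applies with

$$D=D_j,\qquad c=\frac{1-1/h}{u},\qquad B_m=\{\Delta_F(T_m,u)>1/h\},$$

and with $1/h$ in place of $\varepsilon$. Note that $cm\ge k_h/2\ge1$. Outside an event of probability at most $e^{-(1-1/h)^2n/u}$, we get

$$\mu_{N,j}\{t:\Delta_F(t,u)>1/h\}\le\frac{300h^2}{L_j}\qquad\text{for all }N\ge n.$$

Lemma 3.1 now gives (3.9).

We also estimate the scale. Let $\hat s_{N,j}$ be the sample median of the values of $S_j$ on the first $\lfloor N/j\rfloor$ consecutive blocks of length $j$. If it falls outside $[s(F),Cs(F)]$, then so do at least half of these values. Averages of independent identically distributed indicators form a reverse martingale, so Hoeffding's inequality [10] holds in maximal form. For $n\ge j\ge m_0$ it gives

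$$P_F\big(\hat s_{N,j}\notin[s(F),Cs(F)]\text{ for some }N\ge n\big)\le e^{-\lfloor n/j\rfloor/8}\le e^{-n/(16j)}. \tag{3.10}$$

*Step 3: definition of $T^*$.* We combine these estimators by a rule of Lepski type [12]; compare [5]. Fix $j_0\ge\max\{m_0,7\}$ such that (3.9) holds with $\varepsilon=1/2$ and $\delta=M=1$ for all $j\ge j_0$. Note that $16j\le2^j$ for these $j$.

Start from $t=T_N$, and run through the indices $j\ge j_0$ available at $N$ in decreasing order. At index $j$, replace $t$ by $Y_{N,j}$ if

$$\|t-Y_{N,j}\|>\frac{2(R+1)\,\hat s_{N,j}}{a(2^j)},$$

and keep $t$ otherwise. The final value is $T_N^*$.

*Step 4: proof of (3.2).* Fix $\varepsilon,\delta\in(0,1)$. By (A1), choose $M\ge1$ such that $a(Mu)/a(u)\ge4(R+1)C/\delta$ for all large $u$. Let $u$ be large, let $v=n/u\ge1$, and define $j^*$ by $Mu\le2^{j^*}<2Mu$. Call an index $j\geq j_0$ *coarse* if $2^j\le u/2$.

Let $\Omega$ be the event on which the following hold for all $N\ge n$ and all $j\in[j_0,j^*]$ available at $n$:

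- $s(F)\le\hat s_{N,j}\le Cs(F)$;
- $\Delta_F(Y_{N,j},2^j)\le1$ if $j$ is coarse;
- $\Delta_F(Y_{N,j},u)\le\delta/2$ if $j$ is not coarse.

By (3.9) and (3.10), the conditions at coarse indices fail with total probability at most

$$2\sum_{2^j\le u/2}e^{-n/2^{j+1}}\le2\sum_{i\ge0}e^{-2^iv}\le4e^{-v}. \tag{3.11}$$

There are at most $3+\log_2M$ other indices. For large $u$ they satisfy $16j\le u$, and (3.9) applies to them with $2M$ in place of $M$. Hence

$$P_F(\Omega^c)\le C_Me^{-(1-\varepsilon)v},$$

where $C_M$ depends only on $M$.

Let $G=\{t:\Delta_F(t,u)\le\delta\}$, and consider the steps of the rule on $\Omega$.

- At a coarse index, both $Y_{N,j}$ and every $t\in G$ are within $(R+1)s(F)/a(2^j)$ of $\theta(F)$. The step leaves each point of $G$ unchanged.
- At any other index $j\le j^*$ available at $n$, we have $Y_{N,j}\in G$. The step maps $G$ into $G$.
- If $j^*$ is available at $n$, its step maps all of $\mathbb B$ into $G$. Indeed, the distance from its output to $Y_{N,j^*}$ is at most $2(R+1)Cs(F)/a(Mu)\le\delta s(F)/(2a(u))$.

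Consequently, if $j^*$ is available at $n$,

$$\sup_{F\in\mathscr F}P_F\Big(\sup_{N\ge n}\Delta_F(T_N^*,u)>\delta\Big)\le C_Me^{-(1-\varepsilon)v}. \tag{3.12}$$

Suppose instead that $j^*$ is not available at $n$. Then all indices used for $T_n^*$ are less than $j^*$, so on $\Omega$ the relation $T_n\in G$ implies $T_n^*\in G$. Moreover, by (3.8) and for large $u$,

$$\frac v{w_n}=\frac{\varphi(n)}u\le2M4^{L_{j^*}}\le V(u).$$

Take $h$ with $1/h\le\min\{\varepsilon,\delta\}$. If $v/w_n\ge k_h$, then (3.7) gives $P_F(T_n\notin G)\le e^{-(1-\varepsilon)v}$.

In both cases, once $n/v$ and $v/w_n$ are large enough,

$$\sup_{F\in\mathscr F}P_F\big(\Delta_F(T_n^*,n/v)>\delta\big)\le(C_M+1)e^{-(1-\varepsilon)v}.$$

Since $\varepsilon$ is arbitrary, (3.2) follows.

*Step 5: proof of (3.3) and (3.4).* Fix $k\ge k_2$, and take $v=kw_n$ and $u=\varphi(n)/k$. An index available at $n$ satisfies $2^j\le\varphi(n)2^{-L_j}$. Since $L_j\to\infty$ and $\varphi(n)\to\infty$, all indices used for $T_n^*$ are coarse when $n$ is large. Thus $T_n^*=T_n$ if the conditions at coarse indices hold and $\Delta_F(T_n,u)\le1/2$. By (3.7) and (3.11),

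$$\limsup_{n\to\infty}\sup_{F\in\mathscr F}P_F(T_n^*\ne T_n)\le4e^{-k}+e^{-k/2}.$$

Letting $k\to\infty$ proves (3.3).

Finally let $w_n\equiv1$ and $r>1$. Choose $\gamma>1$ and $\varepsilon>0$ with $(1-\varepsilon)r/\gamma>1$, and let $n_i=\lceil\gamma^i\rceil$. Apply Step 4 with $n=n_i$ and $u=n_{i+1}/(r\log\log n_i)$. Then $v\sim(r/\gamma)\log i$ and $j^*=O(i)$. By (3.8),

$$\max D_{j^*}\le2Mu\,4^{L_{j^*}}=o(u\log i),$$

so $j^*$ is available at $n_i$ for large $i$. The bounds (3.12) are summable in $i$. Since $N/(r\log\log N)\le u$ for $n_i\le N\le n_{i+1}$, monotonicity gives (3.4). □

*Proof of Corollary 3.1.* Take $a(u)=u^{1/\alpha}$, $w_n\equiv1$ and $K_F=K=\{I\le1\}$. Conditions (A1) and (A2) hold.

For (A3), split $m$ observations into $k$ blocks of length $l=\lfloor m/k\rfloor$. Let $S_m$ be $\lambda l^{1/\alpha}$ times the diameter of the $k$ resulting values of $T_l$. Then $S_m/s(F)$ converges in law uniformly to $\lambda\operatorname{diam}\{Z_1,\dots,Z_k\}$, where the $Z_i$ are independent copies of $Z$. Since $Z$ is nonconstant, we can choose $k$, $\lambda$ and $C$, in this order, so that the limit lies in $(1,C)$ with probability greater than $3/4$.

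Let $\Gamma_\delta=\{x:\operatorname{dist}(x,K)\ge\delta\}$. By the portmanteau theorem,

$$\limsup_{n\to\infty}\sup_{F\in\mathscr F}P_F(\Delta_F(T_n,n/k)>\delta)\le P(Z\in k^{1/\alpha}\Gamma_\delta).$$

Since $I\ge1$ on $\Gamma_\delta$, condition (3.1) holds. If $\Gamma$ is closed and $0<r<\inf_\Gamma I$, the compact set $r^{1/\alpha}K$ is at positive distance from $\Gamma$. Apply (3.2) with $v_n=rb_n^\alpha$, and let $r\uparrow\inf_\Gamma I$. □

*Proof of Corollary 3.2.* Take $s\equiv1$, $w_n\equiv1$, $a(u)=\sqrt u$ and $K_F=\{x:x^{\mathsf T}\Sigma_F^{-1}x\le2\}$. Condition (3.1) follows from $P(\chi_d^2\ge2k)=e^{-k+o(k)}$. The eigenvalue bounds turn (3.2) into (3.5), which implies the upper bound for closed sets.

The lower bound is Bahadur's change of measure [1]; see [6] for the moderate zone. With $H$ denoting relative entropy, it rests on

$$G^n(E)\log\frac1{F^n(E)}\le nH(G\mid F)+\log2. \tag{3.13}$$

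Take a path $F_t$ with score $g$ and direction $y$, and an open set $O\ni y$. Put $t=b_n/\sqrt n$ and $E_n=\{(T_n^*-\theta(F))/t\in O\}$. By (3.5), there is $\kappa>0$ such that $F_t^n(E_n^c)\le e^{-\kappa b_n^2}$ for large $n$.

Let $f$ and $f_t$ be densities of $F$ and $F_t$ with respect to $F+F_t$. Fix $0<\eta<1/2$, and let $A_t=\{f>0,\ |\sqrt{f_t/f}-1|\le\eta\}$. On $A_t^c$ we have $f+f_t\le C_\eta(\sqrt{f_t}-\sqrt f)^2$, so $F(A_t^c)\to0$. Differentiability in quadratic mean then gives

$$(F+F_t)(A_t^c)\le\frac{C_\eta t^2}{2}\int_{A_t^c}g^2dF+o(t^2)=o(t^2).$$

Let $G_t=F_t(\cdot\mid A_t)$. Then $G_t^n\le e^{o(b_n^2)}F_t^n$, and so $G_t^n(E_n)\to1$. Also, $z\log z-z+1\le2(1+\eta)(\sqrt z-1)^2$ for $|\sqrt z-1|\le\eta$. Hence

$$H(G_t\mid F)\le\frac{1+\eta}2\,t^2\int g^2dF+o(t^2).$$

Applying (3.13) and letting $\eta\to0$, we obtain $\liminf_nb_n^{-2}\log F^n(E_n)\ge-\frac12\int g^2dF$. Efficiency now gives the lower bound for open sets. The last assertion follows by taking the open set $\{\|x\|>r\}$. □

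*Proof of Corollary 3.3.* The proof that (3.2) implies (3.1) uses no independence, so the given estimator satisfies (3.1) under $Q_{n,F}$. Compose it with $\Pi_n$. The probabilities change by $o(1)$ uniformly in $F$, so the resulting randomized estimator satisfies (3.1) under $F^n$. Since $\mathbb B$ is Polish, it can be realized as a measurable function of the sample and one independent uniform variable. Attach an independent uniform variable to each observation and apply Theorem 3.1. □

## 4. Further discussions

We give a quantile example, a problem with a sharp non-Gaussian exponent, and a counterexample.

**Example 4.1.** Let $\{F_\vartheta\}$ be an identifiable family of laws on $\mathbb R$, indexed by an open subset of $\mathbb R^d$. Suppose that $\vartheta\mapsto\sqrt{f_\vartheta}$ is continuously differentiable in $L^2$, with nonsingular Fisher information $J_\vartheta$. By [2, Section 2.5], there is an estimator $\hat\vartheta_n$ for which $\sqrt n(\hat\vartheta_n-\vartheta)$ converges in law to $N(0,J_\vartheta^{-1})$ uniformly on compact sets.

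Let $\Theta$ be a compact set of parameters with nonempty interior. Assume that the quantile $\xi_p(\vartheta)$ is continuously differentiable with nonzero gradient, and put $\sigma_\vartheta^2=\nabla\xi_p^{\mathsf T}J_\vartheta^{-1}\nabla\xi_p$. Apply Corollary 3.2 to $\xi_p(\hat\vartheta_n)$. We obtain one estimator $\xi_n^*$ such that

$$\lim_{n\to\infty}\frac1{b_n^2}\log\sup_{\vartheta\in\Theta}P_\vartheta\Big(\frac{\sqrt n\,|\xi_n^*-\xi_p(\vartheta)|}{\sigma_\vartheta}\ge rb_n\Big)=-\frac{r^2}2$$

for every $r>0$ and every sequence $b_n$ in (1.1). Thus (1.1) holds with the information bound in place of the variance of the sample quantile. Only the second moment of the score is needed.

**Example 4.2.** We observe copies of $(U,Y)$, where $U$ is uniform on $[0,1]$ and $Y=g(U)+\eta$. The error $\eta$ is independent of $U$, with $E\eta=0$, $E\eta^2=1$ and $E|\eta|^3\le\kappa$ for a fixed $\kappa\ge2$. The measurable function $g$ is unknown, except that

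$$g(x)\operatorname{sgn}(x-\theta)\ge2|x-\theta|$$

for some $\theta\in[1/3,2/3]$. Let $\mathscr F$ be the family of all such laws. We claim that there is one estimator $T^*$ with

$$\lim_{n\to\infty}\frac1{b_n^3}\log\sup_{F\in\mathscr F}P_F\big(n^{1/3}|T_n^*-\theta|\ge rb_n\big)=-2r^3 \tag{4.1}$$

for all $r>0$ and all $b_n\to\infty$ with $b_n=o(n^{1/3})$. Moreover, no uniformly $n^{1/3}$-consistent estimator has a better exponent.

Relabel the observations so that $U_1<\dots<U_n$. For $k\le l$, let $\tau_{kl}$ be the point of $[U_k,U_l]$ closest to the average of $U_i-Y_i/2$ over $k\le i\le l$. Set

$$T_n=\min_k\max_{l\ge k}\tau_{kl}.$$

Fix $z>0$ and $0<\varepsilon<1$, and let $x=zn^{-1/3}$. With probability tending to one uniformly in $F$, each of the intervals $[\theta-x,\theta)$ and $(\theta,\theta+x]$ contains at least $(1-\varepsilon)nx$ design points. We work on this event.

If $T_n>\theta+x$, let $k$ be the first index with $U_k>\theta$. Then $\tau_{kl}>\theta+x$ for some $l$, and so $U_l>\theta+x$. To the right of $\theta$ we have $U_i-Y_i/2\le\theta-\eta_i/2$. Hence the average of $\eta_k,\dots,\eta_l$ is below $-2x$.

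If $T_n<\theta-x$, take the minimizing $k$, so that $U_k<\theta-x$, and let $l$ be the last index with $U_l<\theta$. In the same way, the average of $\eta_k,\dots,\eta_l$ exceeds $2x$.

In either case, given the design, a running mean of independent copies of $-\eta$ or of $\eta$ exceeds $2x$ at some time beyond $(1-\varepsilon)nx$. The invariance principle holds uniformly under the third moment bound, and the Hájek–Rényi inequality controls large times. For a Brownian motion $W$, the variable $\sup_{t\ge1}W(t)/t$ has the law of $|W(1)|$. Letting $\varepsilon\to0$, we get

$$\limsup_{n\to\infty}\sup_{F\in\mathscr F}P_F(n^{1/3}|T_n-\theta|>z)\le2P\big(|W(1)|\ge2z^{3/2}\big)\le2e^{-2z^3}.$$

This gives (3.1) with $a(u)=u^{1/3}$, $s\equiv1$, $w_n\equiv1$ and $K_F=[-2^{-1/3},2^{-1/3}]$. Theorem 3.1 yields the upper bound in (4.1), and $T^*$ is uniformly $n^{1/3}$-consistent by (3.3).

For the lower bound, take standard normal errors and $x=r'b_nn^{-1/3}$ with $r'>r$. For $\theta\in\{1/2,\,1/2+x\}$ let

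$$g_\theta(t)=2(t-1/2)-2x\,1_{\{t\le\theta\}}.$$

Both laws belong to $\mathscr F$ for large $n$, and their relative entropy is $2x^3$. Under the second law, any uniformly $n^{1/3}$-consistent estimator exceeds $1/2+rb_nn^{-1/3}$ with probability tending to one. By (3.13), it does so under the first law with probability at least $\exp\{-(2r'^3+o(1))b_n^3\}$. Letting $r'\downarrow r$ completes the proof.

**Example 4.3.** Theorem 3.1 is false if both statements are required only for each $F$ separately. Let $\mathscr F=\{N(\theta,1):\theta\in\mathbb R\}$, $a(u)=\sqrt u$, $w_n\equiv1$ and $K_F=[-\sqrt2,\sqrt2]$. Let $s=1/2$ at $\theta=0$ and $s=1$ elsewhere. Conditions (A1)–(A3) hold. Hodges' estimator, equal to $\bar X_n/2$ when $|\bar X_n|\le n^{-1/4}$ and to $\bar X_n$ otherwise, satisfies (3.1) at each fixed $\theta$.

Suppose that $T^*$ satisfied (3.2) at each fixed $\theta$. It would then be consistent everywhere, so (3.13) would give $\liminf_nn^{-1}\log P_0(T_n^*>x)\ge-x^2/2$ for every $x>0$. For $x_n\to0$ slowly enough, it follows that

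$$\liminf_{n\to\infty}\frac1{nx_n^2}\log P_0(T_n^*>x_n)\ge-\frac12 .$$

But (3.2) at $\theta=0$ bounds the corresponding upper limit by $-2$. Hence no such estimator exists.
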